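# Characterizing Acyclifiable Relational Causal Models with Stable Analytic Feedback through Parity Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence between connected units may come from mutual influence or from hidden common causes. We ask when observational relational data rule out the second explanation. We study fully observed relational causal models with real-valued attributes, independent noise that enters invertibly, and contractive analytic mechanisms, on skeletons with bounded degree and no short cycles. We prove that an acyclic relational model, with arbitrary latent attributes and any hop threshold, can reproduce the distributions on all these skeletons if and only if influence in the true model has a finite horizon. No faithfulness assumption is used. The proof rests on a *parity inequality*, which every bounded-hop explanation satisfies and every such model without a finite horizon violates. We also show that local selection, a standard graphical model of latent homophily, cannot reproduce feedback whose gain around a ring varies with the attribute values. The results concern population distributions across skeletons.

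## 1 Introduction

Relational causal models describe interacting units by mechanisms that are shared across all networks, or *skeletons*, of a given schema (Maier et al. 2013). When units respond to each other, the model has cycles and the data are an equilibrium. An intervention on one unit can then reach units arbitrarily far away. It cannot do so if connected units are dependent only because they share hidden causes. Telling these situations apart is a central task in the study of social influence.

For i.i.d. data, cycles can be removed without a trace. A model whose loops are uniquely solvable has an *acyclification* with the same observational distribution (Forré and Mooij 2017; Bongers et al. 2021). Ahsan, Arbour, and Zheleva (2023) brought the graphical version of this operation to relational models. Their guarantees for causal discovery assume σ-faithfulness and the existence of an acyclification within the model's hop threshold. In their analysis of movie ratings, they note that a candidate feedback loop might instead be unobserved confounding. This leaves two questions. Which cyclic relational models can be acyclified? Which kinds of feedback can be told from confounding?

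Independence tests do not settle these questions. Dependence between distant units excludes acyclic models of short range, but we exhibit feedback under which distant units are exactly independent. Moreover, selection on latent traits creates long-range dependence without any influence.

In this work, we answer both questions at the level of distributions, for a nonparametric class of models. The true model is fully observed, smooth and contractive, with independent and invertible noise. Skeletons have bounded degree and no cycle of length at most twice the hop threshold. The competing acyclic model may have arbitrary latent attributes and measurable mechanisms.

1. We derive an inequality that holds whenever each unit depends only on the nearby skeleton and on latent variables whose law does not depend on the wiring. It fails whenever feedback has positive gain around some ring (Theorem 1).
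2. For analytic mechanisms, we show that an acyclification exists exactly when influence has a finite horizon. Its hop threshold can then be bounded in terms of the schema, the degree bound and the original threshold (Theorem 2).
3. We show that an acyclic model with local selection can only reproduce feedback whose gains do not depend on the attribute values (Theorem 3). For the additive peer-effect model with Gaussian noise, it succeeds exactly when the response is affine.

## 2 Related Work

Mooij and Claassen (2020) use acyclification to extend constraint-based discovery to cyclic models under σ-separation. Ahsan, Arbour, and Zheleva (2022, 2023) develop relational counterparts, building on the acyclic theory of Maier et al. (2013) and Lee and Honavar (2016). These works compare independence models. Negro et al. (2025) and Ejaz and Bareinboim (2026) treat latent confounders in relational models. Dai et al. (2026) characterize distributional equivalence with cycles and latent variables for linear non-Gaussian i.i.d. data.

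Shalizi and Thomas (2011) show that latent homophily prevents nonparametric identification of lagged contagion effects. Ver Steeg and Galstyan (2013) obtain constraints that can reject homophily, using time series with stationary transitions. The closest work on equilibrium data is by Wu and Bhattacharya (2025). They separate contagion from confounding on one network, assuming faithfulness to a segregated graph. We use neither time series nor faithfulness, and we obtain a necessary and sufficient condition. In exchange, we use distributions on many skeletons.

Our proofs borrow several ideas.

- Draisma et al. (2012) characterize partition functions with finitely many states by the vanishing of alternating sums over rewirings. The parity inequality is a version for unrestricted state spaces. It is a constraint in the style of Bell (1964), and its use of copies recalls inflation (Wolfe, Spekkens, and Fritz 2019).
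- Spirtes (1995) identified the role of the Jacobian determinant in nonlinear feedback.
- Ruelle (1976) expressed zeta functions as quotients of Fredholm determinants.
- Finitely dependent processes that are not local functions of independent noise are known in probability theory (Aaronson et al. 1989; Holroyd and Liggett 2016).

## 3 Preliminaries

### Relational skeletons

A schema has finitely many entity and relationship classes. A *skeleton* $s$ is a finite simple bipartite graph whose vertices, called *items*, are entities and relationship instances. Items are labeled by class and edges by role. Each relationship instance fills each of its roles with an entity of the required class. The two roles of a symmetric tie carry the same label. Cardinality constraints are upper bounds on the participation of entities.

The *ball* $B_r(i)$ is the labeled subgraph induced by the items within distance $r$ of $i$, rooted at $i$. Fix a hop threshold $h\ge1$ and a degree bound $\Delta$. A skeleton is *admissible* if every entity has degree at most $\Delta$ and there is no cycle of length at most $2h$. Each ball $B_h(i)$ is then a tree. For $h=2$, the cycle condition only forbids two relationship instances that share two entities.

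All skeletons below are admissible. Our impossibility results therefore also apply to explanations that must work on a larger class.

### Cyclic relational causal models

Item $i$ has attributes $X_i\in\mathbb R^{m_i}$, where $m_i\ge0$ depends on its class. A relational causal model (RCM) $\mathcal M$ specifies equations
$$X_i=f_i(X,\varepsilon_i).$$
The mechanism $f_i$ reads only the values in $B_h(i)$. Mechanisms are *shared*: any isomorphism of rooted balls carries one mechanism to the other. This covers dependencies along relational paths of at most $h$ hops, under both bridge-burning and path semantics. We use the following assumptions.

**A1 (Sufficiency).** All attributes are observed. The $\varepsilon_i\in\mathbb R^{m_i}$ are independent, with positive continuous densities $q_i$ that depend only on the class.

**A2 (Invertible noise).** Each $f_i$ is $C^1$, and $f_i(x,\cdot)$ is a diffeomorphism of $\mathbb R^{m_i}$ for every $x$.

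**A3 (Stability).** For some $\rho<1$, every coordinate of every $f_i(\cdot,\varepsilon_i)$ is $\rho$-Lipschitz in the maximum norm.

**A4 (Analyticity).** Each $f_i$ is real analytic.

We call $\mathcal M$ *regular* if it satisfies A1–A3. By A3, each noise vector gives a unique equilibrium. Let $P_s$ be its law on $s$.

By A2, each state $x$ is the equilibrium for exactly one noise vector $e(x)$. The map $e$ is $C^1$, and it is analytic under A4. Put $J(x)=\partial_xf(x,e(x))$. Its absolute row sums are at most $\rho$, so $\det(I-J)>0$. Since $De=(\partial_\varepsilon f)^{-1}(I-J)$, the density of $P_s$ is
$$p_s(x)=\det(I-J(x))\prod_iw_i(x),\qquad w_i(x)=\frac{q_i(e_i(x))}{|\det\partial_\varepsilon f_i(x,e_i(x))|}.\tag{1}$$
The weight $w_i$ and the rows of $J$ belonging to $i$ depend only on $B_h(i)$ and its values.

### Acyclic models with latent attributes

An *acyclic RCM* orders finitely many attribute classes, with values in arbitrary standard Borel spaces. Each attribute is a shared measurable function of its own noise and of the earlier attributes within some hop threshold. The noise variables are independent, with laws that depend only on the class. By substitution, all attributes of $i$ are shared functions of the noise-labeled ball $B_r(i)$, for some finite *radius* $r$.

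A model *with selection* also gives each item a binary attribute and conditions on the event that all of these equal one. This event must have positive probability on every skeleton.

For example, selecting each tie with probability $\omega(Z_i,Z_j)$ tilts the law of latent traits $Z$ by $\prod_{\text{ties}}\omega(Z_i,Z_j)$. This is homophily as conditioning on the presence of ties. Every hidden Markov random field given by shared, bounded, finite-range factors over a product probability measure arises through selection. Tie formation in which absent ties couple distant items is not covered.

### Fredholm determinants

For any numbers $t_1,t_2,\dots$, the cycle index formula for the symmetric groups gives
$$\sum_{n\ge0}\frac{(-z)^n}{n!}\sum_{\pi\in S_n}\operatorname{sgn}(\pi)\prod_{\text{cycles }c\text{ of }\pi}t_{|c|}=\exp\Big(-\sum_{k\ge1}\frac{t_kz^k}{k}\Big).\tag{2}$$
For a bounded measurable kernel $T$ on a finite measure space, define
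$$\tau_k(T)=\int T(y_1,y_2)\cdots T(y_k,y_1)\,dy,\qquad d_T(z)=\sum_{n\ge0}\frac{(-z)^n}{n!}\int\det[T(y_j,y_l)]_{j,l\le n}\,dy.$$
We use three classical facts (see Fredholm 1903 for the first).

**F1.** By Hadamard's determinant inequality, $d_T$ is entire of order at most two, and uniform convergence of kernels gives locally uniform convergence of $d_T$. By (2), $d_T(z)=\exp(-\sum_k\tau_k(T)z^k/k)$ near zero.

**F2.** Let $\operatorname{sp}(T)$ be the multiset of reciprocals of the zeros of $d_T$. By Hadamard's factorization theorem, $\sum_{\lambda\in\operatorname{sp}(T)}|\lambda|^3<\infty$, and $\tau_k(T)=\sum_{\lambda\in\operatorname{sp}(T)}\lambda^k$ for $k\ge3$.

**F3.** A multiset of nonzero complex numbers with $\sum|\lambda|^3<\infty$ is determined by its power sums of orders $k\ge3$. Their generating function is $\sum_\lambda\lambda^3/(1-\lambda z)$, whose poles and residues give the multiset.

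## 4 Mutual Influence and Latent Confounding

**Definition 1 (Observational acyclification).** An *observational acyclification* of $\mathcal M$ is an acyclic RCM whose observed attributes have law $P_s$ on every admissible skeleton $s$. It may have additional latent attributes and any hop threshold. An observational acyclification *with selection* is defined in the same way, using the conditional law.

We also consider a more permissive notion that drops sharing and independence.

**Definition 2 (Local explanation).** The laws $P_s$ have a *local explanation of radius $r$* if the following holds for every finite set $V$ of items. There are a random element $U$ and measurable functions $g_i$ such that, for every admissible $s$ on $V$, the vector $(g_i(B_r(i),U))_{i\in V}$ has law $P_s$. The balls are taken in $s$ and retain the names of their items.

Here $U$ may confound all items at once. Its law just may not depend on the wiring.

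**Definition 3 (Horizon).** $\mathcal M$ has *horizon $r$* if, across all admissible skeletons and noise vectors, the equilibrium value $X_i$ is determined by the isomorphism type of the noise-labeled ball $B_r(i)$.

A loop confined to one entity has a finite horizon. So does a loop confined to a group and its members, when each member has only one group.

**Problem 1.** Characterize the cyclic RCMs that have an observational acyclification. For the others, find a constraint on the laws $P_s$ that certifies that none exists.

### A counterexample

We first show that conditional independence constraints cannot supply the certificate. Take one entity class with one attribute, a symmetric tie $\sim$, $h=2$ and $\Delta\ge2$. Let $\Phi$ be the logistic distribution function, let each $\varepsilon_i$ be logistic, and fix $0<\eta<1/(2\Delta)$. The mechanism of $i$ solves $F_i(X)=\Phi(\varepsilon_i)$ for $X_i$, where
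$$F_i(x)=\Phi(x_i)+\eta\,\Phi'(x_i)\sum_{j\sim i}\cos x_j.\tag{3}$$

**Proposition 1.** *Model (3) satisfies A1–A4. It also satisfies every conditional independence among the $X_i$ that $d$-separation entails in the following acyclic model: each entity has a latent trait that affects its own attribute and those of its neighbors.*

*Proof.* As a function of $x_i$, $F_i$ increases from $0$ to $1$ with positive derivative. Also,
$$J_{ij}=\frac{\eta\sin x_j}{1+\eta(1-2\Phi(x_i))\sum_{l\sim i}\cos x_l}\qquad(j\sim i).$$
The row sums are at most $\eta\Delta/(1-\eta\Delta)<1$. This gives A1–A4, and the density is $\det DF$.

Replace one $F_i$ by $\Phi(x_i)$. The density changes by the Jacobian determinant of a map whose components are all even in $x_i$. That determinant is odd in $x_i$, so the joint law of the other coordinates is unchanged. The argument can be repeated for further entities.

Suppose that $A$ and $B$ are at least three ties apart, and make the replacement at every entity outside $A\cup B$. Then $X_A$ and $X_B$ are functions of disjoint sets of noise variables. Hence they are independent, also in the original model.

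Finally, suppose that $C$ $d$-separates $A$ from $B$ in the latent trait model. Then $A\cup B\cup C$ splits into two parts at least three ties apart, one containing $A$ and the other $B$. Their independence gives $X_A\perp X_B\mid X_C$. ∎

Section 6 shows that this model has no observational acyclification, even with selection.

## 5 Observational Acyclification for Cyclic Relational Causal Models

Throughout this section, $\mathcal M$ is regular. We first define the quantity that governs acyclification, and then show how the laws $P_s$ reveal it.

### Rings and their gain

A *ring* is a connected admissible skeleton with exactly one cycle, together with an oriented edge $(a,b)$ of that cycle, called the *seam*. Trees may hang from the cycle.

For $\pi\in S_n$, the *rewiring* $s_\pi$ consists of $n$ copies of the ring $s$, with each seam $(a_j,b_j)$ replaced by $(a_j,b_{\pi(j)})$. Rewirings are admissible and have the same $h$-balls as $s$. We write $s^{(k)}$ for the rewiring by the cycle $(1\,2\cdots k)$.

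Each nonzero entry of $J(x)$ corresponds to a unique path of length at most $h$, from its row item to its column item. Multiply the entry by $z$ if this path crosses the seam from $a$ to $b$, and by $1/z$ if it crosses from $b$ to $a$. Call the result $J(x;z)$, and put
$$D(z)=\det(I-J(x;z)).$$

**Definition 4 (Gain).** The *gain* $\gamma(s,x)$ is the largest value of $\min(|z|,1/|z|)$ over the nonzero roots of $D$. It is zero if there are no such roots.

Informally, the gain is the factor by which the most persistent perturbation shrinks in one trip around the ring.

**Lemma 1.** *The gain is less than one, is continuous in $x$, and vanishes exactly when $D$ is constant. Moreover, there are $\kappa\ne0$ and nonzero $\zeta_1,\dots,\zeta_m$ such that*
$$p_{s^{(k)}}(x,\dots,x)=\kappa^k\prod_{j=1}^m(1-\zeta_j^k)\qquad(k\ge1).\tag{4}$$
*Here $m=0$ if $\gamma(s,x)=0$, and $|\zeta_1|=\max_j|\zeta_j|=\gamma(s,x)$ otherwise.*

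*Proof.* By A3, $I-tJ(x;z)$ is invertible for $|z|=1$ and $0\le t\le1$. So the Laurent polynomial $D$ has no root on the unit circle and has winding number zero there. Therefore
$$D(z)=c\prod_{j\le m'}(1-\zeta_jz)\prod_{m'<j\le m}(1-\zeta_j/z),\qquad c\neq0,\quad 0<|\zeta_j|<1.$$
This gives the claims about the gain, with continuity following from Hurwitz's theorem.

At the repeated state, the matrix $I-J$ of $s^{(k)}$ is block circulant. Its determinant is $\prod_{z^k=1}D(z)=c^k\prod_j(1-\zeta_j^k)$. Now apply (1) with $\kappa=c\prod_iw_i(x)$, and renumber the $\zeta_j$. ∎

We can make a ring as long as we like by passing to $s^{(\ell)}$ with the repeated state. Since $(s^{(\ell)})^{(k)}=s^{(\ell k)}$, formula (4) then holds with $\kappa^\ell$ and $\zeta_j^\ell$. For $A\subseteq\{1,\dots,m\}$, we write $\zeta_A=\prod_{j\in A}\zeta_j$.

### Maximum hop threshold for observational acyclification

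**Proposition 2.** *There is a number $r^*$, depending only on the schema, $h$ and $\Delta$, with the following property. If $\mathcal M$ satisfies A1–A4 and every ring has zero gain at every state, then $\mathcal M$ has horizon $r^*$.*

The proof is in Appendix C. Influence along a path is carried by a product of transfer matrices. If a long product is nonzero, analyticity lets us close some path into a ring without losing the influence. This is the only place where the theorems use A4.

### Soundness and completeness of the parity inequality

Let $s$ be a ring, and let $E=\prod_iE_i$ be an event with one measurable factor per item. Let $E^n$ be the event that $E$ occurs in each of $n$ copies. Define
$$\chi_n(s,E)=\frac1{n!}\sum_{\pi\in S_n}\operatorname{sgn}(\pi)\,P_{s_\pi}(E^n).$$
This measures the association between $E^n$ and the parity of a uniformly random rewiring.

**Theorem 1.** *Under A1–A3, the parity inequality*
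$$|\chi_n(s,E)|\le\frac{n^{n/2}}{n!}\tag{5}$$
*has the following properties.*

*(i) Sound: if the laws $P_s$ have a local explanation of radius $r$, then (5) holds for every ring of cycle length at least $2r+2$, every product event $E$ and every $n$.*

*(ii) Complete for positive gain: if some ring has positive gain at some state, then for every $r$ there are a ring $s$ of cycle length at least $2r+2$, a cube $E$ and $c>0$ such that $|\chi_n(s,E)|\ge c^n$ for infinitely many $n$.*

Since $n^{n/2}/n!\le(\mathrm e/\sqrt n)^n$, the conclusion of (ii) violates (5). Its proof uses the next lemma, which is proved in Appendix B.

**Lemma 2.** *Let $s$ be a ring of cycle length at least $16h$, and let $x$ be a state. Let $E_\delta$ be the cube of side $\delta$ centered at $x$, with volume $v_\delta$. Put*
$$t_k(\delta)=v_\delta^{-k}P_{s^{(k)}}(E_\delta^k)\quad(\delta>0),\qquad t_k(0)=p_{s^{(k)}}(x,\dots,x).$$
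*There are bounded kernels $T^+_\delta,T^-_\delta$ on fixed finite measure spaces such that*
$$t_k(\delta)=\tau_k(T^+_\delta)-\tau_k(T^-_\delta)\qquad(k\ge1,\ \delta\ge0),$$
*and $T^\pm_\delta\to T^\pm_0$ uniformly as $\delta\to0$.*

*Proof of Theorem 1.* To prove soundness, delete the seam from $s$. In the resulting tree, $a$ and $b$ are at distance at least $2r+1$. Let $H$ be the set of items within distance $r$ of $a$ in this tree, and let $H'$ be its complement.

In $s_\pi$, a walk of length at most $r$ that starts in $H_j$ or $H'_{\pi(j)}$ can use no seam other than $(a_j,b_{\pi(j)})$. So whenever $\pi(j)=l$, the values on $H_j\cup H'_l$ are the same function of $U$. Let $K_{jl}(U)\in\{0,1\}$ indicate that these values lie in their factors of $E$. The sets $H_j\cup H'_{\pi(j)}$ partition the items, so
$$n!\,\chi_n(s,E)=\mathbb E\sum_\pi\operatorname{sgn}(\pi)\prod_jK_{j,\pi(j)}(U)=\mathbb E\det K(U).$$
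Hadamard's inequality gives $|\det K(U)|\le n^{n/2}$.

To prove completeness, lengthen the ring until its cycle length is at least $\max(16h,2r+2)$. Formula (4) still holds with $0<|\zeta_1|=\max_j|\zeta_j|<1$. Let $d^\pm_\delta$ be the Fredholm determinants of the kernels in Lemma 2, and put $Z_\delta=d^+_\delta/d^-_\delta$.

The components of $s_\pi$ are the rings $s^{(|c|)}$ for the cycles $c$ of $\pi$, and they are independent under $\mathcal M$. By (2) and F1, for $\delta>0$ and $z$ near zero,
$$Z_\delta(z)=\exp\Big(-\sum_k\frac{t_k(\delta)z^k}k\Big)=\sum_n\chi_n(s,E_\delta)\,(-z/v_\delta)^n.\tag{6}$$
For $\delta=0$, expanding the product in (4) gives
$$Z_0(z)=\prod_{A\subseteq\{1,\dots,m\}}(1-\kappa\zeta_Az)^{(-1)^{|A|}}.$$
If $|A|$ is even, then $|\zeta_A|=1$ or $|\zeta_A|\le|\zeta_1|^2$. Hence no factor cancels the pole of $Z_0$ at $1/(\kappa\zeta_1)$.

Suppose that the series in (6) were entire for a sequence $\delta\to0$. Take a small circle around the pole on which $d^-_0$ has no zero. By F1, the functions $Z_\delta$ are eventually uniformly bounded on this circle. By the maximum principle, they are uniformly bounded inside it. But they converge to $Z_0$ away from the zeros of $d_0^-$, and $Z_0$ is unbounded near its pole. This is a contradiction.

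So for all small $\delta>0$, the series has a finite radius of convergence. Equivalently, $\limsup_n|\chi_n(s,E_\delta)|^{1/n}>0$. ∎

A violation also rules out close approximation at the given radius. Any family of laws with a local explanation of radius $r$ differs from $P_{s_\pi}$, for some $\pi$, by at least $|\chi_n|-n^{n/2}/n!$ in total variation.

### Identification of (non-)acyclifiable models

We can now solve Problem 1 for analytic models.

**Theorem 2.** *Under A1–A4, the following statements about admissible skeletons are equivalent.*

*(i) $\mathcal M$ has a finite horizon.*

*(ii) $\mathcal M$ has an observational acyclification.*

*(iii) The laws $P_s$ have a local explanation of some radius.*

*(iv) Inequality (5) holds for all rings with sufficiently long cycles, all product events and all $n$.*

*(v) Every ring has zero gain at every state.*

*When they hold, there is an observational acyclification with hop threshold $r^*$. The implications (i) ⇒ (ii) ⇒ (iii) ⇒ (iv) ⇒ (v) need only A1–A3.*

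*Proof.* Assume horizon $r$. Make the noise a latent attribute, and define $X_i$ as the function of the noise-labeled ball given by Definition 3. This function is continuous for each of the finitely many ball types. We obtain (ii) with hop threshold $r$.

Given (ii), let $U$ be all the noise of the acyclic model. This gives (iii). Theorem 1(i) gives (iii) ⇒ (iv), and Theorem 1(ii) gives (iv) ⇒ (v). Proposition 2 gives (v) ⇒ (i) with horizon $r^*$. ∎

Statement (i) concerns how far a change in one unit can propagate, whereas (iv) concerns only observational laws. So under A1–A4, the existence of a finite horizon is identifiable, with no exceptional parameter values.

### Homophily and selection

Selection makes the law of the latent variables depend on the wiring, so Theorem 1(i) no longer applies. We show that it can only imitate gains that are constant in the state.

**Theorem 3.** *Under A1–A3, if $\mathcal M$ has an observational acyclification with selection, then for every ring $s$ the gain $\gamma(s,x)$ does not depend on $x$.*

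*Proof.* Let $r$ be the radius of the acyclic model. Replace $s$ by $s^{(\ell)}$, where $\ell$ is fixed so that the cycle length is at least $\max(16h,2r+2)$. At the repeated state, $|\zeta_1|$ is the $\ell$-th power of the original gain.

Let $u_j$ be the noise of the acyclic model on copy $j$ of $s^{(k)}$, with $k\ge3$. The $u_j$ are i.i.d. As in the proof of soundness, all attributes on $H_j\cup H'_{j+1}$ are a function of $(u_j,u_{j+1})$. By sharing, this function does not depend on $j$ or $k$.

Let $K(u_j,u_{j+1})$ indicate that all these items are selected. Let $K_\delta$ indicate that, in addition, their values lie in their factors of $E_\delta$. The definition of conditional probability gives
$$\tau_k(K)\,\big(\tau_k(T^+_\delta)-\tau_k(T^-_\delta)\big)=v_\delta^{-k}\,\tau_k(K_\delta)\qquad(k\ge3).$$
Put $\Lambda=\operatorname{sp}(K)$ and $\Lambda^\pm_\delta=\operatorname{sp}(T^\pm_\delta)$. The multiset $\Lambda$ does not depend on $x$, and it is nonempty because $\tau_k(K)>0$. We write a product of multisets for the multiset of pairwise products. By F2 and F3, $\Lambda\Lambda^+_\delta$ is the disjoint union of $\Lambda\Lambda^-_\delta$ and $v_\delta^{-1}\operatorname{sp}(K_\delta)$. Thus, counting multiplicities,
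$$\Lambda\Lambda^-_\delta\subseteq\Lambda\Lambda^+_\delta.\tag{7}$$

This inclusion passes to $\delta=0$. By F1 and Hurwitz's theorem, the multisets $\Lambda_\delta^\pm$ are uniformly bounded for small $\delta$ and converge, with multiplicities, to $\Lambda_0^\pm$ away from zero. Also, $\Lambda$ has only finitely many elements outside any disc around zero. So for each $w\ne0$, the number of elements of $\Lambda\Lambda^\pm_\delta$ in a small disc around $w$ eventually equals the multiplicity of $w$ in $\Lambda\Lambda^\pm_0$.

By (4), F2 and F3,
$$\Lambda^+_0\sqcup\{\kappa\zeta_A:|A|\text{ odd}\}=\Lambda^-_0\sqcup\{\kappa\zeta_A:|A|\text{ even}\}.$$
All multiplicities are finite, so (7) at $\delta=0$ gives
$$\Lambda\{\zeta_A:|A|\text{ odd}\}\subseteq\Lambda\{\zeta_A:|A|\text{ even}\}.$$
Let $\lambda_1\in\Lambda$ have maximal modulus. If the gain is positive, then $\lambda_1\zeta_1=\lambda\zeta_A$ for some $\lambda\in\Lambda$ and some $A$ of even size. A nonempty such $A$ has $|\zeta_A|<|\zeta_1|$, which would force $|\lambda|>|\lambda_1|$. Hence $A$ is empty and $|\zeta_1|=|\lambda|/|\lambda_1|$.

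The original gain therefore takes only countably many values. It is continuous on a connected state space, so it is constant. ∎

## 6 Demonstration on Example Models

Take $h=2$ and $\Delta\ge2$. Consider a plain cycle of $n\ge3$ entities, each with one attribute, and no attributes on relationships. Then
$$D(z)=D_0-z\prod_jJ_{j,j+1}-z^{-1}\prod_jJ_{j+1,j},\tag{8}$$
where $D_0$ does not depend on $z$. The gain is positive whenever either product is nonzero.

**Users and posts.** In the running example of Ahsan, Arbour, and Zheleva (2023), user sentiment and post engagement affect each other across a many-to-many relationship. Take a regular parameterization and a ring that alternates between users and posts. Suppose that at some state each entity responds to the next with nonzero derivative. By (8) and Theorem 2, no choice of latent confounders and hop threshold yields an observational acyclification.

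**The counterexample.** In model (3), $J=0$ at $x=0$, while $J_{ij}=\eta$ on every tie at $x=(\pi/2,\dots,\pi/2)$. So the gain is not constant. By Theorem 3, the model has no observational acyclification, with or without selection.

**Additive peer effects.** For the following family, both obstructions are exact.

**Proposition 3.** *On symmetric ties, let $X_i=g(\sum_{j\sim i}X_j)+\varepsilon_i$, with standard Gaussian noise, $g\in C^1$ and $\Delta\sup|g'|<1$. The model has an observational acyclification if and only if $g$ is constant. It has one with selection if and only if $g$ is affine.*

*Proof.* On a plain cycle with every value equal to $t/2$, put $\beta=g'(t)$. Then $D(z)=\prod_{\xi^n=z}(1-\beta(\xi+\xi^{-1}))$, so
$$\gamma=\left(\frac{2|\beta|}{1+\sqrt{1-4\beta^2}}\right)^{n}.$$
This is strictly increasing in $|\beta|$. Theorems 2 and 3 give the two necessity claims, since a continuous $g'$ of constant modulus is constant. If $g$ is constant, the model is already acyclic.

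Now let $g(t)=\alpha+\beta t$. Let $\mathsf A$ be the adjacency matrix of the entities, with degrees $d_i$. Put $\theta=1-\Delta|\beta|>0$ and $Q=\Delta|\beta|I-\beta\mathsf A$. Since $I-\beta\mathsf A=\theta I+Q$,
$$p_s(x)\propto\prod_i\exp\Big(-\tfrac12\theta^2x_i^2+\alpha(1-\beta d_i)x_i\Big)\cdot\exp\Big(-\theta\,x^\top Qx-\tfrac12\sum_i(Qx)_i^2\Big).$$
The first factor describes independent Gaussian variables. For the second factor, note that
$$x^\top Qx=|\beta|\sum_{\text{ties }ij}(x_i-\operatorname{sgn}(\beta)x_j)^2+|\beta|\sum_i(\Delta-d_i)x_i^2.$$
So the second factor is a product of shared local terms in $(0,1]$, one per item. Use these terms as selection probabilities. ∎

**The role of sufficiency.** The true model cannot be allowed arbitrary latent attributes. Let $\mathsf A$ be the user–post incidence matrix, let $0<2\Delta|\beta|<1$, and put
$$\Gamma=\beta\begin{pmatrix}0&\mathsf A\\-\mathsf A^\top&0\end{pmatrix},\qquad X=\Gamma X+\Gamma U+\varepsilon,$$
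with independent standard Gaussian vectors $U$ and $\varepsilon$. The loop on $X$ has positive gain by (8). Yet $(I-\Gamma)(I-\Gamma)^\top=I+\Gamma\Gamma^\top$, so $X$ has independent standard Gaussian coordinates. A latent $U$ can therefore hide feedback that is present. It cannot produce a violation of (5) in an acyclic model of the corresponding radius.

## 7 Conclusion

For fully observed, stable, analytic relational models with independent invertible noise, observational acyclification on admissible skeletons is possible exactly when influence has a finite horizon. Every other model in this class violates a parity inequality, even when independence tests cannot reject confounding. Local selection can imitate linear Gaussian peer effects on symmetric ties, but it cannot imitate a gain that varies with the state.

These are identifiability results. The violations may require large skeletons and rare events, and we give no sample complexity bound. Finding efficient versions of the inequality for a single observed network is a natural next step.

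## Appendix A: Transfer Matrices

Write $L=I-J$. Along the cycle of a ring, or along a path in a tree skeleton, choose consistently oriented edges called *cuts*. Consecutive cuts must be at distance at least $4h$, and a ring must have at least two. Deleting the cuts splits the skeleton into *blocks*.

The *collar* of a cut is the tree of items within distance $h$ of its endpoints. It has a *back half* and a *front half*, and distinct collars are disjoint. There are finitely many isomorphism types of collars. For each type, fix a representative and an order on its attribute coordinates, with the back half first. Each cut comes with a chosen isomorphism from its collar to the representative.

A *segment* consists of the block between two consecutive cuts, both collars, and their chosen isomorphisms. Its *interior* is the part outside the collars. A segment contains the $h$-ball of each item in its block. So the rows of $L$ and the weights $w_i$ of the block depend only on the segment and its values.

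Any cyclic sequence of at least two segments with matching collar types can be glued along the collars. Each item of a block keeps its labeled $h$-ball, and the new cycle has length at least $8h$. The result is an admissible ring with the given segments.

For a set $S$ of collar coordinates, define its *flux* by
$$\varphi(S)=|S\cap\text{front}|-|S\cap\text{back}|.$$
Let $\operatorname{sg}(S)$ be the sign of the permutation of the collar that lists $\text{back}\mathbin\triangle S$ before its complement, preserving the order within each.

Consider a segment $G$ whose block has coordinate set $B$. Order the coordinates of $G$ as first collar, interior, second collar. For subsets $S$ and $S'$ of the first and second collar, both of flux $\varphi$, put
$$W^G_\varphi[S,S']=(-1)^{\varphi|B|}\operatorname{sg}(S')\,\det L\big[B,\;B\mathbin\triangle(S\cup S')\big].$$
These matrices are continuous in the values on $G$, and analytic under A4.

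**Lemma 3.** *(a) Let a ring be cut into segments $G_1,\dots,G_k$, with the seam among the cuts. Then*
$$D(z)=\sum_\varphi(-z)^\varphi\operatorname{tr}\big(W^{G_1}_\varphi\cdots W^{G_k}_\varphi\big).$$
*At $z=1$, this expresses $\det L$ for any choice of cuts.*

*(b) In a tree skeleton, let $G_1,\dots,G_k$ be the segments formed by $k+1$ cuts along the path from $i$ to $i'$, with $i$ and $i'$ outside the collars. If $W_1^{G_1}\cdots W_1^{G_k}=0$, then $(L^{-1})_{uv}=0$ for all coordinates $u$ of $i$ and $v$ of $i'$.*

*Proof.* (a) Apply the Laplace expansion along the row blocks $B_1,\dots,B_k$. It sums over partitions of the columns into sets $K_j$ with $|K_j|=|B_j|$.

In a nonzero term, the interior of $G_j$ lies in $K_j$, and the collar $C_j$ between $B_j$ and $B_{j+1}$ is divided between $K_j$ and $K_{j+1}$. Let $S_j\subseteq C_j$ consist of the coordinates assigned to the block on the opposite side of the cut. Then
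$$K_j=B_j\mathbin\triangle(S_{j-1}\cup S_j),\qquad |K_j|=|B_j|+\varphi(S_j)-\varphi(S_{j-1}).$$
So all the $S_j$ have a common flux $\varphi$, and the seam contributes the factor $z^\varphi$.

It remains to find the sign of the permutation from the list $B_1\cdots B_k$ to the list $K_1\cdots K_k$. Let $N=\sum_j|B_j|$, and let $f$ be the number of coordinates in the front half of $C_k$. The permutation can be performed in three steps:

1. Rotate the list $f$ places to the left, which makes every collar contiguous.
2. Reorder each collar $C_j$, with sign $\operatorname{sg}(S_j)$.
3. Rotate $f-\varphi$ places to the right, which moves $K_1\cap C_k$ to the start.

Each one-place rotation has sign $(-1)^{N-1}$. The total sign is therefore
$$(-1)^{\varphi(N-1)}\prod_j\operatorname{sg}(S_j)=(-1)^\varphi\prod_j(-1)^{\varphi|B_j|}\operatorname{sg}(S_j).$$
Summing over the $S_j$ gives the formula.

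(b) By Cramer's rule, it suffices to consider the determinant of $L$ with row $v$ and column $u$ deleted. Expand it along the blocks $B_0,\dots,B_{k+1}$, where $u\in B_0$ and $v\in B_{k+1}$. The first block lacks one column, so every cut has flux one.

No rotation is needed, and the sign of a term is $\prod_j\operatorname{sg}(S_j)$. The determinant is thus a linear combination of the entries of $W_1^{G_1}\cdots W_1^{G_k}$, and it vanishes. ∎

## Appendix B: Proof of Lemma 2

Place two cuts on the cycle of $s$, at distance at least $4h$ from each other and from the seam. Their lifts divide $s^{(k)}$ into $2k$ segments of two alternating kinds. A segment of kind $G$ lies within one copy $j$. The next segment, of kind $G'$, contains the seam from copy $j$ to copy $j+1$.

Let $y$ and $y'$ be the values on these two copies. Let $w(y,y')$ be the product of the weights $w_i$ over the two blocks. Define the continuous matrix functions
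$$T^+(y,y')=w(y,y')\bigoplus_{\varphi\text{ even}}W^G_\varphi(y)W^{G'}_\varphi(y,y'),\qquad T^-(y,y')=w(y,y')\bigoplus_{\varphi\text{ odd}}W^G_\varphi(y)W^{G'}_\varphi(y,y').$$
By (1) and Lemma 3(a), for every $k\ge1$ and with $y_{k+1}=y_1$,
$$p_{s^{(k)}}(y_1,\dots,y_k)=\operatorname{tr}\prod_{j=1}^kT^+(y_j,y_{j+1})-\operatorname{tr}\prod_{j=1}^kT^-(y_j,y_{j+1}).$$
Take the product of the centered unit cube with the index set of $T^\pm$, under Lebesgue measure times counting measure. On this space, define
$$T^\pm_\delta\big((y,S),(y',S')\big)=T^\pm(x+\delta y,\,x+\delta y')[S,S'].$$
Integrating the density formula gives $t_k(\delta)=\tau_k(T_\delta^+)-\tau_k(T_\delta^-)$, including at $\delta=0$. Continuity of $T^\pm$ gives boundedness and uniform convergence. ∎

## Appendix C: Proof of Proposition 2

We need an analytic variant of Levitzki's theorem that a semigroup of nilpotent matrices is nilpotent.

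**Lemma 4.** *Let $Y$ be a Euclidean space, and let $\mathcal W$ be a set of analytic maps $Y\times Y\to\mathbb R^{M\times M}$. Suppose that*
$$\operatorname{tr}\big(V_1(y_1,y_2)V_2(y_2,y_3)\cdots V_k(y_k,y_1)\big)=0$$
*for all $k\ge2$, $V_j\in\mathcal W$ and $y_j\in Y$. Then $V_1(y_1,y_2)\cdots V_M(y_M,y_{M+1})=0$ for all $V_j\in\mathcal W$ and $y_j\in Y$.*

*Proof.* Suppose that some product of length $M$ is nonzero. The hypothesis is multilinear, so we may replace $\mathcal W$ by the linear span of the $M$ maps in that product.

Let $r_l$ be the largest rank of a product $V_1(y_1,y_2)\cdots V_l(y_l,y_{l+1})$, with $r_0=M$. Then $M=r_0\ge\dots\ge r_M\ge1$. Hence $r_l=r_{l+1}=q\ge1$ for some $l$.

Put $k=l+2$, and consider the periodic sequence $A_j=V_j(y_j,y_{j+1})$ with indices modulo $k$. Any $l+1$ consecutive factors involve distinct variables $V_j$ and distinct variables $y_j$. Their product therefore has rank $q$ outside the zero set of a nonzero analytic function. Such sets have measure zero, so we can make all $k$ of these products have rank $q$ at once.

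We claim that every longer product of consecutive factors has rank at least $q$. Write it as $ABC$, where $C$ is the last factor and $B$ is the product of the $l$ factors before it. By induction and the Frobenius rank inequality,
$$\operatorname{rank}(ABC)\ge\operatorname{rank}(AB)+\operatorname{rank}(BC)-\operatorname{rank}(B)\ge q+q-q.$$
So $A_1\cdots A_k$ is not nilpotent. But all its positive powers have trace zero by hypothesis, which is a contradiction. ∎

*Proof of Proposition 2.* Let $M\ge1$ bound the number of pairs consisting of a collar type and a subset of flux one. We can choose $M$ to depend only on the schema, $h$ and $\Delta$. Put
$$R=5h(M+1),\qquad r^*=R+h+1.$$

*Step 1: long products vanish.* Let $Y$ be the product, over all collar types, of the spaces of values on the collar. Take a segment $G$ with collar types $C$ and $C'$, and fix values on its interior. Define an $M\times M$ matrix $V(y,y')$ whose $(C,C')$ block is $W_1^G$, evaluated at the collar values $y_C$ and $y'_{C'}$. Its other entries are zero. Let $\mathcal W$ be the set of all these analytic maps.

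A cyclic product of at least two of them has trace zero if the collar types do not match. If they match, glue the segments into a ring and take one cut as the seam. By Lemma 3(a), the trace is minus the coefficient of $z$ in $D(z)$. This is zero, because zero gain makes $D$ constant. By Lemma 4, $W_1^{G_1}\cdots W_1^{G_M}=0$ for any $M$ consecutive segments at any state.

*Step 2: trees.* Let $i$ and $i'$ be at distance at least $R$ in a tree skeleton. The path between them has room for $M+1$ cuts whose collars avoid both items. By Lemma 3(b), the $(i,i')$ block of $L^{-1}$ vanishes at every state.

The derivative of the equilibrium with respect to the noise is $L^{-1}\partial_\varepsilon f$, and $\partial_\varepsilon f$ is block diagonal. So on a fixed tree skeleton, $X_i$ depends only on the noise within distance $R$ of $i$.

*Step 3: all admissible skeletons.* Let $x$ be the equilibrium on $s$ for noise $\varepsilon$, and fix an item $i$. Form the tree $\tilde s$ of non-backtracking walks from $i$. Truncate it at depth $R+h$ or $R+h+1$, whichever is a level of entities. This is an admissible tree skeleton.

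Lift $x$ to a state $\tilde x$ on $\tilde s$. Then $\tilde x$ is the equilibrium for the noise $e(\tilde x)$. Each item of depth at most $R$ has the same $h$-ball and values as its image in $s$. So at these items, $e(\tilde x)$ equals the lift of $\varepsilon$.

By Step 2, the root value, which is $x_i$, is determined by $\tilde s$ and this lifted noise. Both are determined by the noise-labeled ball $B_{r^*}(i)$. Hence $\mathcal M$ has horizon $r^*$. ∎
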